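# Phase-process bounds for the censored group inverse of block-monotone Markov chains, with applications to chains of $GI/G/1$-type

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix-analytic solution of Poisson's equation for a block-structured Markov chain rests on the group inverse $(I-P^{(0)})^{\#}$ of the chain censored on level zero. We ask how large this matrix can be when only the phase process is prescribed, and measure its size by Seneta's condition number $\kappa$. Among irreducible, positive recurrent, block-monotone chains with a given finite phase matrix $\Gamma$, the supremum of $\kappa(P^{(0)})$ is exactly the largest mean hitting time of $\Gamma$. We also find the supremum of Kemeny's constant. Both are approached by queues with negative customers. For chains of $GI/G/1$-type with negative drift, downward jumps of size at most $b$, and a reflecting boundary at which level zero behaves as level one, we prove $\kappa(P^{(0)})\le 1500\,b\,(\kappa(\Gamma)+\kappa(\Gamma^*))$, where $\Gamma^*$ is the time reversal of $\Gamma$. The constant is independent of the number of phases, the load and the upward jumps. The order in $b$ is optimal, and $\Gamma^*$ cannot be omitted.

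**Keywords:** Poisson's equation, censored Markov chains, group inverse, condition numbers, Markov chains of $GI/G/1$-type, negative customers

**AMS Subject Classification:** 60J10, 60J22, 60K25, 15A09.

## 1 Introduction

Let $\boldsymbol\Phi=\{(W_n,J_n),\,n\ge0\}$ be an irreducible and positive recurrent Markov chain on $E=\{0,1,\dots\}\times\{1,\dots,m\}$, where $2\le m<\infty$. We call $W_n$ the level and $J_n$ the phase. Write $P=(P_{ij})_{i,j\ge0}$ for the transition matrix, in blocks of size $m$, and $\boldsymbol\pi$ for the invariant probability vector. With $\boldsymbol e$ a column of ones, Poisson's equation in matrix form is
$$(I-P)X=I-\boldsymbol e\boldsymbol\pi^T. \tag{1.1}$$

Its solutions give asymptotic variances, value functions and perturbation bounds; see [9] for the general theory. Matrix-analytic solutions were obtained for quasi-birth-and-death (QBD) processes in [4, 6], and for general chains and chains of $GI/G/1$-type by Liu, Liu and Zhao [11]. The method of [11] reduces (1.1) to a finite equation for the transition matrix $P^{(0)}$ of the chain censored on level zero. That equation is then solved by the group inverse $(I-P^{(0)})^{\#}$.

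Errors made before this step are amplified by the group inverse. For a finite stochastic matrix $Q$ with a single closed class, the amplification is measured by
$$\kappa(Q)=\frac12\max_{x,z}\sum_y\left|(I-Q)^{\#}(x,y)-(I-Q)^{\#}(z,y)\right|. \tag{1.2}$$
This quantity is due to Seneta [15]. It is the smallest condition number for the invariant vector of $Q$ in the $\ell^1$ norm [10], and it also measures the time that Cesàro averages of $Q$ need to reach equilibrium [2].

In queueing applications the phase is usually a Markov chain in its own right, with a known transition matrix $\Gamma$. Then $P^{(0)}$ describes the same phase process, observed only when the system is empty. This suggests the question studied here: *given $\Gamma$, how large can $\kappa(P^{(0)})$ be?* In particular, can it blow up in heavy traffic, or for heavy-tailed jumps?

The closest earlier work makes other comparisons. Neumann and Xu [14] compare condition numbers of a censored finite chain with those of the whole chain, and Bini et al. [5] do so for Kemeny's constant. Comparison with the whole chain does not help here, since its analogue of (1.2) is infinite whenever the downward jumps are bounded. Recurrence and ergodicity of ladder and overshoot processes are studied for a fixed Markov additive process in [3, 7]. We know of no earlier bound on $(I-P^{(0)})^{\#}$ that is uniform over the jump distribution.

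We work with *block-monotone* chains, for which $\sum_{j\ge l}P_{ij}$ is entrywise nondecreasing in $i$ for every $l\ge0$; see e.g. [12]. Taking $l=0$ shows that $\Gamma=\sum_jP_{ij}$ does not depend on $i$. Let $H(x,z)$ be the mean time that $\Gamma$ needs to reach $z$ from $x$. Our first result (Theorems 3.1 and 5.1) is that, for every irreducible $\Gamma$,
$$\sup\kappa(P^{(0)})=\max_{x,z}H(x,z). \tag{1.3}$$
The supremum is over all irreducible, positive recurrent, block-monotone chains with phase matrix $\Gamma$. We also determine the supremum of the trace of $(I-P^{(0)})^{\#}$.

Our second result concerns chains of $GI/G/1$-type. Let $A_k$, $k\in\mathbb Z\cup\{-\infty\}$, be nonnegative matrices with sum $\Gamma$. Given the past and $J_n=x$, let $(\zeta_{n+1},J_{n+1})=(k,y)$ with probability $A_k(x,y)$, and put
$$W_{n+1}=\big(\max\{W_n,1\}+\zeta_{n+1}\big)^+ . \tag{1.4}$$
This chain is block-monotone and of $GI/G/1$-type. A jump $-\infty$ represents a negative customer who empties the system. If all jumps are at least $-1$, then (1.4) is the usual single-server recursion, and $P^{(0)}$ is the matrix $G$ of a chain of $M/G/1$-type.

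Theorem 4.1 states that if the jumps in (1.4) are at least $-b$ and have negative stationary mean, then
$$\kappa(P^{(0)})\le1500\,b\,\big(\kappa(\Gamma)+\kappa(\Gamma^*)\big). \tag{1.5}$$
In particular, for a stable chain of $M/G/1$-type with a reversible phase process, $G$ is as well conditioned as $\Gamma$, up to a universal constant. Negative customers can destroy this property, and the gap between (1.3) and (1.5) can be exponential.

Section 2 collects preliminaries. Section 3 treats block-monotone chains, and Section 4 proves (1.5). Section 5 gives the extremal examples. Section 6 transfers (1.3) to continuous time, and Section 7 concludes.

## 2 Preliminaries

Inequalities and absolute values for vectors and matrices are entrywise, and $\boldsymbol\delta_x$ is the $x$th unit vector. We write $\operatorname{osc}\boldsymbol f=\max_{x,z}|f(x)-f(z)|$. For a set $C$ of phases, $\mu(C)=\sum_{y\in C}\mu(y)$, and similarly for rows of matrices.

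### 2.1 The group inverse

Let $Q$ be a stochastic matrix of size $m$ with a single closed class and invariant probability vector $\boldsymbol\nu$. By [13],
$$(I-Q)^{\#}=(I-Q+\boldsymbol e\boldsymbol\nu^T)^{-1}-\boldsymbol e\boldsymbol\nu^T .$$
This matrix annihilates $\boldsymbol e$ on the right and $\boldsymbol\nu^T$ on the left. Its product with $I-Q$, in either order, is $I-\boldsymbol e\boldsymbol\nu^T$. Its trace is Kemeny's constant $\mathcal K(Q)$. Both $\kappa$ and $\mathcal K$ are continuous on this class of matrices.

Put $\boldsymbol d_{xz}^T=(\boldsymbol\delta_x-\boldsymbol\delta_z)^T(I-Q)^{\#}$. The entries of $\boldsymbol d_{xz}$ sum to zero, so its positive and negative parts both have mass $\frac12\|\boldsymbol d_{xz}\|_1$. Postmultiplication by the group inverse shows that
$$\boldsymbol u^T(I-Q)=(\boldsymbol\delta_x-\boldsymbol\delta_z)^T\quad\Longrightarrow\quad \boldsymbol d_{xz}=\boldsymbol u-(\boldsymbol u^T\boldsymbol e)\boldsymbol\nu. \tag{2.1}$$
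The following facts are standard.

**Lemma 2.1.** *(i) $\kappa(Q)$ is the least constant such that $\operatorname{osc}\boldsymbol f\le\kappa(Q)\operatorname{osc}((I-Q)\boldsymbol f)$ for all real $\boldsymbol f$. Moreover, $\kappa(Q)\ge\frac12$, and $|1-\lambda|\ge1/\kappa(Q)$ for every eigenvalue $\lambda\ne1$ of $Q$.*

*(ii) Suppose that $z$ is absorbing. Let $\boldsymbol n_x$ be the vector of expected numbers of visits before absorption, starting from $x$. Then $\kappa(Q)=\max_x\boldsymbol n_x^T\boldsymbol e$ and $\mathcal K(Q)=\sum_xn_x(x)$.*

*Proof.* (i) We have $f(x)-f(z)=\boldsymbol d_{xz}^T(I-Q)\boldsymbol f$, and $\boldsymbol d_{xz}$ is $\frac12\|\boldsymbol d_{xz}\|_1$ times a difference of probability vectors. This gives the inequality, also for complex $\boldsymbol f$. Equality holds when $\boldsymbol f$ is $(I-Q)^{\#}$ applied to the indicator of $\{d_{xz}>0\}$, for a maximizing pair $x,z$. Applying the inequality to an eigenvector gives $1\le\kappa(Q)|1-\lambda|\le2\kappa(Q)$.

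(ii) Here $\boldsymbol\nu=\boldsymbol\delta_z$ and $\boldsymbol n_x^T(I-Q)=(\boldsymbol\delta_x-\boldsymbol\delta_z)^T$. With $t_x=\boldsymbol n_x^T\boldsymbol e$, (2.1) gives $\boldsymbol d_{xy}=\boldsymbol n_x-\boldsymbol n_y-(t_x-t_y)\boldsymbol\delta_z$. If $t_x\ge t_y$, its positive part has mass at most $t_x$, with equality for $y=z$. Row $z$ of the group inverse vanishes, so its $x$th diagonal entry is $d_{xz}(x)=n_x(x)$. ∎

From now on $\Gamma$ is irreducible with invariant probability vector $\boldsymbol\gamma$. We put $D=(I-\Gamma)^{\#}$ and $\Gamma^*(x,y)=\gamma(y)\Gamma(y,x)/\gamma(x)$. Hitting times are counted from time zero, so that $H(x,x)=0$.

Let $\boldsymbol n_{xz}$ be the vector of expected numbers of visits before the phase process hits $z$, starting from $x$. We use the triangle inequality for $H$ and the classical identities (see [1, Chapter 2])
$$\boldsymbol n_{xz}^T(I-\Gamma)=(\boldsymbol\delta_x-\boldsymbol\delta_z)^T,\qquad \boldsymbol n_{xz}+\boldsymbol n_{zx}=\big(H(x,z)+H(z,x)\big)\boldsymbol\gamma, \tag{2.2}$$
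$$D(y,y)-D(x,y)=\gamma(y)H(x,y). \tag{2.3}$$
Summing (2.3) over $y$ gives $\mathcal K(\Gamma)=\sum_y\gamma(y)H(x,y)$ for every $x$.

Let $\Gamma_z$ be obtained from $\Gamma$ by making $z$ absorbing. Since $n_{zx}(x)=0$, Lemma 2.1(ii) and (2.2) give
$$\kappa(\Gamma_z)=\max_xH(x,z),\qquad \mathcal K(\Gamma_z)=\mathcal K(\Gamma)+\sum_x\gamma(x)H(x,z). \tag{2.4}$$

### 2.2 The censored Markov chain

The entry $P^{(0)}(x,y)$ is the probability that $\boldsymbol\Phi$, started at $(0,x)$, first returns to level zero at $(0,y)$. This matrix is stochastic and irreducible. We denote its invariant probability vector by $\boldsymbol\pi^{(0)}$.

The number $\kappa(P^{(0)})$ has a direct meaning for Poisson's equation on the whole of $E$. Let $\widetilde X$ be the solution of (1.1) given by [11, Theorem 3.1], with level zero as censoring set. Let $\boldsymbol g$ be supported on level zero, with restriction $\boldsymbol g_0$ and $\boldsymbol\pi^T\boldsymbol g=0$. By that theorem, $\widetilde X\boldsymbol g$ equals $(I-P^{(0)})^{\#}\boldsymbol g_0$ on level zero, and its other values are averages of these. Hence $\kappa(P^{(0)})$ is the best constant in
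$$\sup_E\widetilde X\boldsymbol g-\inf_E\widetilde X\boldsymbol g\le\kappa(P^{(0)})\operatorname{osc}\boldsymbol g_0 .$$

## 3 Block-monotone Markov chains

In this section $P$ may be level dependent. For repeating rows, the next lemma is a form of the Wiener–Hopf or $RG$-factorization evaluated at $1$; see [16]. We show that monotonicity alone is enough.

**Lemma 3.1.** *Let $\boldsymbol\Phi$ be irreducible, positive recurrent and block-monotone. There is a matrix $R\ge0$ such that $\boldsymbol\gamma^TR\le\boldsymbol\gamma^T$ and*
$$I-\Gamma=(I-R)(I-P^{(0)}). \tag{3.1}$$

*Proof.* For fixed phases $x,y$, the measures $j\mapsto P_{ij}(x,y)$ have a common mass and increase stochastically with $i$. By induction on $n$, the block $(P^n)_{i0}$ is therefore nonincreasing in $i$. Put $U_n=(P^n)_{00}$. For $n\ge1$,
$$R_n:=\Gamma U_{n-1}-U_n=\sum_jP_{0j}\big((P^{n-1})_{00}-(P^{n-1})_{j0}\big)\ge0 .$$
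Moreover, $\boldsymbol\gamma^T\sum_{n=1}^NR_n=\boldsymbol\gamma^T-\boldsymbol\gamma^TU_N$. Thus $R=\sum_nR_n$ is finite and $\boldsymbol\gamma^TR\le\boldsymbol\gamma^T$.

For $0<s<1$, let $U(s)$ and $R(s)$ be the generating functions of these sequences. Let $F(s)$ be the matrix generating function of the first return to level zero. Then $(I-s\Gamma)U(s)=I-R(s)$, while the renewal equation gives $U(s)(I-F(s))=I$. Hence $I-s\Gamma=(I-R(s))(I-F(s))$. Let $s\uparrow1$. ∎

**Theorem 3.1.** *Let $\boldsymbol\Phi$ be irreducible, positive recurrent and block-monotone, with phase matrix $\Gamma$. For all phases $x,z$,*
$$\frac12\sum_y\left|(I-P^{(0)})^{\#}(x,y)-(I-P^{(0)})^{\#}(z,y)\right|\le\max\{H(x,z),H(z,x)\}. \tag{3.2}$$
*In particular, $\kappa(P^{(0)})\le\max_{x,z}H(x,z)$. Furthermore,*
$$\mathcal K(P^{(0)})\le\sum_z\pi^{(0)}(z)\,\mathcal K(\Gamma_z). \tag{3.3}$$

*Proof.* We use the notation of Section 2.1 with $Q=P^{(0)}$ and $\boldsymbol\nu=\boldsymbol\pi^{(0)}$. Put
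$$\boldsymbol u^T=\boldsymbol n_{xz}^T(I-R),\qquad \boldsymbol v^T=\boldsymbol n_{zx}^T(I-R).$$
By (2.1), (2.2) and (3.1),
$$\boldsymbol d_{xz}=\boldsymbol u-(\boldsymbol u^T\boldsymbol e)\boldsymbol\nu,\qquad -\boldsymbol d_{xz}=\boldsymbol v-(\boldsymbol v^T\boldsymbol e)\boldsymbol\nu .$$
The second identity in (2.2) gives
$$\boldsymbol u^T\boldsymbol e+\boldsymbol v^T\boldsymbol e=\big(H(x,z)+H(z,x)\big)\,\boldsymbol\gamma^T(I-R)\boldsymbol e\ge0 .$$
If $\boldsymbol u^T\boldsymbol e\ge0$, then $\boldsymbol d_{xz}\le\boldsymbol u\le\boldsymbol n_{xz}$, so the positive part of $\boldsymbol d_{xz}$ has mass at most $H(x,z)$. Otherwise $\boldsymbol v^T\boldsymbol e\ge0$, and in the same way the negative part has mass at most $H(z,x)$. This proves (3.2).

Next put $V=(I-\boldsymbol e\boldsymbol\nu^T)D$. Then $V(I-\Gamma)=I-\boldsymbol e\boldsymbol\nu^T$. Substituting (3.1) and postmultiplying by $(I-Q)^{\#}$, we get
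$$(I-Q)^{\#}=V(I-R)(I-\boldsymbol e\boldsymbol\nu^T).$$
Since $(I-\boldsymbol e\boldsymbol\nu^T)V=V$ and $\operatorname{tr}V=\operatorname{tr}D$, it follows that $\mathcal K(Q)=\mathcal K(\Gamma)-\operatorname{tr}(VR)$. By (2.3) and the triangle inequality,
$$-V(x,y)=\gamma(y)\sum_z\nu(z)\big(H(x,y)-H(z,y)\big)\le\gamma(y)\sum_z\nu(z)H(x,z).$$
Multiply by $R(y,x)\ge0$, sum over $x$ and $y$, and use $\boldsymbol\gamma^TR\le\boldsymbol\gamma^T$. This gives
$$-\operatorname{tr}(VR)\le\sum_z\nu(z)\sum_x\gamma(x)H(x,z),$$
and (3.3) follows from (2.4). ∎

**Remark 3.1.** It is not enough that the phase process is Markov. Let the phases be independent and uniform on $\{1,2\}$. From $(0,x)$ let the level move to $x$, and let it return to zero at the first later step whose new phase is $x$. Then $P^{(0)}=I$. By Lemma 2.1(i), small irreducible perturbations of this level mechanism make $\kappa(P^{(0)})$ arbitrarily large.

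## 4 Markov chains of $GI/G/1$-type

We now consider (1.4) under the following assumption, where $b\ge1$ is an integer.

**Assumption (A).** The matrix $\Gamma=\sum_kA_k$ is irreducible and stochastic, $A_k=0$ for all $k<-b$ (including $k=-\infty$), and $d:=\boldsymbol\gamma^T\sum_{k\ge-b}kA_k\boldsymbol e<0$.

Irreducibility of the whole chain is not needed in this section. Let $S_n=S_0+\zeta_1+\dots+\zeta_n$ be the unreflected walk, and let $\mathcal F_n$ be the history of $(S,J)$ up to time $n$. The ladder epochs
$$\ell_0=0,\qquad \ell_{j+1}=\min\{n>\ell_j:S_n<S_{\ell_j}\}$$
are finite because $d<0$. The phases $J_{\ell_j}$ form a Markov chain. Its transition matrix $G$ is the sum of the $G$-measures $G_k$ of [11, 16], and (1.4) shows that $P^{(0)}=G$.

The proof of (1.5) has three steps. We fix a time scale for the phase process. We then bound solutions of Poisson's equation for $G$, except at phases that are followed by a large expected input. Finally, we show that $G$ does not spend much time in those phases.

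The first lemma uses familiar arguments from the comparison of mixing times; see [1, 2].

**Lemma 4.1.** *There are an integer $\theta$ with $2\le\theta\le4(\kappa(\Gamma)+\kappa(\Gamma^*))$ and a probability distribution $(c_t)_{0\le t\le\theta}$ with mean $\theta/2$ such that*
$$M:=\sum_tc_t\Gamma^t\ge\tfrac12\boldsymbol e\boldsymbol\gamma^T,\qquad Z:=D+\theta\boldsymbol e\boldsymbol\gamma^T\ge0 .$$

*Proof.* Let $n=\lceil2(\kappa(\Gamma)+\kappa(\Gamma^*))\rceil\ge2$ and $\overline\Gamma=n^{-1}\sum_{t=0}^{n-1}\Gamma^t$. Take $M=\overline\Gamma^{\,2}$ and $\theta=2n-2$. The coefficients of $M$ have the required support and mean.

Since $\overline\Gamma-\boldsymbol e\boldsymbol\gamma^T=n^{-1}(I-\Gamma^n)D$, every row of $\overline\Gamma$ is within total variation distance $\kappa(\Gamma)/n$ of $\boldsymbol\gamma$. The corresponding statement holds for $\Gamma^*$. Fix $x,y$, and put $u(z)=\overline\Gamma(x,z)/\gamma(z)$ and $v(z)=\overline\Gamma(z,y)/\gamma(y)$. The inequality $uv\ge\min\{u,1\}+\min\{v,1\}-1$ gives
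$$\frac{M(x,y)}{\gamma(y)}=\sum_z\gamma(z)u(z)v(z)\ge1-\frac{\kappa(\Gamma)+\kappa(\Gamma^*)}{n}\ge\frac12 .$$
We may therefore write
$$M=\tfrac12\boldsymbol e\boldsymbol\gamma^T+\tfrac12M',\qquad M'\text{ stochastic},\quad\boldsymbol\gamma^TM'=\boldsymbol\gamma^T. \tag{4.1}$$
Then
$$D-\tfrac12M'D=D-MD=\sum_tc_t\sum_{s=0}^{t-1}(\Gamma^s-\boldsymbol e\boldsymbol\gamma^T)\ge-\tfrac\theta2\boldsymbol e\boldsymbol\gamma^T .$$
Evaluating this at a smallest entry of column $y$ of $D$ gives $\min_xD(x,y)\ge-\theta\gamma(y)$. ∎

Note that $Z\boldsymbol e=\theta\boldsymbol e$, $\boldsymbol\gamma^TZ=\theta\boldsymbol\gamma^T$ and $Z(I-\Gamma)=(I-\Gamma)Z=I-\boldsymbol e\boldsymbol\gamma^T$. Define the nonnegative vectors
$$\boldsymbol\beta=\sum_{k\ge-b}(k+b)A_k\boldsymbol e,\qquad\boldsymbol\phi=Z\boldsymbol\beta .$$
Since $\boldsymbol\gamma^T\boldsymbol\beta=b+d$, they are finite, and
$$\boldsymbol\gamma^T\boldsymbol\phi\le b\theta,\qquad(I-\Gamma)\boldsymbol\phi=\boldsymbol\beta-(b+d)\boldsymbol e. \tag{4.2}$$
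Consequently $Y_n=S_n+\phi(J_n)$ satisfies
$$\mathbb E[Y_{n+1}-Y_n\mid\mathcal F_n]=d<0. \tag{4.3}$$
For $S_0\ge1$, put $\sigma=\min\{n:S_n\le0\}$. Since $Y_{n\wedge\sigma}\ge-b$, optional stopping in (4.3) gives $\mathbb E\sigma\le(Y_0+b)/|d|<\infty$.

**Lemma 4.2.** *Under (A), if $\|(I-G)\boldsymbol f\|_\infty\le1$, then $|\boldsymbol f-(\boldsymbol\gamma^T\boldsymbol f)\boldsymbol e|\le\theta\boldsymbol e+\boldsymbol\phi$.*

*Proof.* For $k\in\mathbb Z$, let $f_k(y)$ be the expected value of $f(J_n)$ at the first $n\ge0$ with $S_n\le S_0-k$, given $J_0=y$. This time is a ladder epoch of index at most $k^+$. With $\boldsymbol g=(I-G)\boldsymbol f$, the sequence $f(J_{\ell_j})+\sum_{i<j}g(J_{\ell_i})$ is a martingale for $(\mathcal F_{\ell_j})$. Optional stopping gives $\|\boldsymbol f_k-\boldsymbol f\|_\infty\le k^+$.

Conditioning on the first step gives $G\boldsymbol f=\sum_kA_k\boldsymbol f_{k+1}$. Thus
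$$|G\boldsymbol f-\Gamma\boldsymbol f|\le\sum_{k\ge-b}(k+1)^+A_k\boldsymbol e\le\boldsymbol\beta ,$$
and so $|(I-\Gamma)\boldsymbol f|\le\boldsymbol e+\boldsymbol\beta$. The claim follows from $\boldsymbol f-(\boldsymbol\gamma^T\boldsymbol f)\boldsymbol e=Z(I-\Gamma)\boldsymbol f$ and $Z\ge0$. ∎

By (4.2), $\phi$ is large only on a set of small $\boldsymbol\gamma$-measure. This is not yet enough, since ladder epochs can favour phases that are rare under $\boldsymbol\gamma$. The next lemma is the main step. Its idea is that a rapid passage to a phase with large $\phi$ moves the supermartingale $Y$ a long way, and this cannot happen often while the walk stays near the boundary.

**Lemma 4.3.** *Under (A), let $C_1=\{y:\phi(y)>72b\theta\}$. For every phase $x$,*
$$\frac1{36\theta}\sum_{j=0}^{36\theta-1}G^j(x,C_1)\le\frac12 .$$

*Proof.* Put $L=36b\theta$ and $C_0=\{y:\phi(y)\le4b\theta\}$. By (4.2),
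$$\gamma(C_0^c)\le\tfrac14,\qquad\gamma(C_1)\le\tfrac1{72}.$$
Start from $(S_0,J_0)=(L,x)$, and define the weighted occupation measure
$$\mu(y)=\mathbb E\sum_{n<\sigma}\exp(-S_n/L)\,\mathbb I(J_n=y).$$
Its total mass $\|\boldsymbol\mu\|_1$ is finite.

*Step 1: comparison with $\boldsymbol\gamma$.* Fix $0\le t\le\theta$. The terms with $n<t$ contribute mass at most $t$ to $\boldsymbol\mu$. For $n\ge t$ we have $S_n\ge S_{n-t}-b\theta$ and $\{n<\sigma\}\subseteq\{n-t<\sigma\}$. By the Markov property, these terms contribute at most $\exp(1/36)\boldsymbol\mu^T\Gamma^t$.

Average over $t$ with weights $c_t$, and use (4.1) and $\exp(1/36)\le4/3$. We obtain
$$\boldsymbol\mu^T\le\boldsymbol\eta^T+\tfrac23\|\boldsymbol\mu\|_1\boldsymbol\gamma^T+\tfrac23\boldsymbol\mu^TM',$$
where $\boldsymbol\eta\ge0$ has mass at most $\theta/2$. Iterating this inequality gives, for every set $C$ of phases,
$$\mu(C)\le\tfrac32\theta+2\|\boldsymbol\mu\|_1\gamma(C). \tag{4.4}$$
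The choice $C=C_0^c$ yields
$$\|\boldsymbol\mu\|_1\le2\mu(C_0)+3\theta. \tag{4.5}$$

*Step 2: a bound for $\mu(C_0)\gamma(C_1)$.* Let the walk continue after time $\sigma$, and put $V_n=\exp(-Y_n/L)$. For $n\le\sigma+\theta-1$ we have $S_n\ge-b\theta$, and hence $0\le V_n\le\exp(1/36)$. For $0\le t\le\theta$, telescoping gives
$$\mathbb E\sum_{n<\sigma}(V_{n+t}-V_n)=\mathbb E\sum_{s=0}^{t-1}(V_{\sigma+s}-V_s)\le t\exp(1/36). \tag{4.6}$$
The sum on the left is absolutely integrable, since $\mathbb E\sigma<\infty$.

Put $\Delta=(Y_{n+t}-Y_n)/L$ and $\psi(u)=\exp(-u)-1+u\ge0$. By (4.3), $\mathbb E[\Delta\mid\mathcal F_n]\le0$, so
$$\mathbb E[V_{n+t}-V_n\mid\mathcal F_n]\ge V_n\,\mathbb E[\psi(\Delta)\mid\mathcal F_n].$$
If $J_n\in C_0$, then $V_n\ge\exp(-4/36)\exp(-S_n/L)$. If also $J_{n+t}\in C_1$, then
$$\Delta\ge\frac{72b\theta-4b\theta-b\theta}{36b\theta}=\frac{67}{36},$$
and therefore $\psi(\Delta)\ge\psi(67/36)>1$. Since $M(J_n,C_1)\ge\gamma(C_1)/2$, we conclude that
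$$\sum_tc_t\,\mathbb E[V_{n+t}-V_n\mid\mathcal F_n]\ge\tfrac12\exp(-4/36)\,\gamma(C_1)\exp(-S_n/L)\,\mathbb I(J_n\in C_0).$$
Multiply by $\mathbb I(n<\sigma)$, take expectations and sum over $n$. Comparing with (4.6) and using $\sum_ttc_t=\theta/2$, we get
$$\mu(C_0)\gamma(C_1)\le\exp(5/36)\,\theta\le1.15\,\theta. \tag{4.7}$$

*Step 3: the ladder epochs.* By (4.4), (4.5) and (4.7),
$$\mu(C_1)\le\tfrac32\theta+4\mu(C_0)\gamma(C_1)+6\theta\gamma(C_1)\le6.2\,\theta .$$
Each ladder step lowers the minimum of the walk by at most $b$. Hence, for $j<36\theta$, we have $\ell_j<\sigma$ and $S_{\ell_j}\le L$. It follows that
$$\sum_{j=0}^{36\theta-1}G^j(x,C_1)\le\exp(1)\,\mu(C_1)<18\,\theta .\qquad∎$$

**Theorem 4.1.** *Under (A), the matrix $P^{(0)}=G$ of the chain (1.4) has a single closed class, and*
$$\kappa(G)\le1500\,b\,\big(\kappa(\Gamma)+\kappa(\Gamma^*)\big).$$

*Proof.* Suppose that $\|(I-G)\boldsymbol f\|_\infty\le1$, and put $\boldsymbol h=\boldsymbol f-(\boldsymbol\gamma^T\boldsymbol f)\boldsymbol e$. Then $|\boldsymbol h|\le j\boldsymbol e+G^j|\boldsymbol h|$ for all $j\ge0$. By Lemma 4.2, $|h|\le\theta+72b\theta$ outside $C_1$. Averaging over $0\le j<36\theta$ and applying Lemma 4.3, we obtain
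$$\|\boldsymbol h\|_\infty\le18\theta+\theta+72b\theta+\tfrac12\|\boldsymbol h\|_\infty .$$
Thus $\|\boldsymbol h\|_\infty\le182b\theta$. By homogeneity, every real $\boldsymbol f$ satisfies
$$\operatorname{osc}\boldsymbol f\le364\,b\theta\,\|(I-G)\boldsymbol f\|_\infty .$$
In particular, $G$ fixes only constant vectors, so it has a single closed class.

The vector $(I-G)\boldsymbol f$ has mean zero under the invariant vector of $G$, so its maximum norm is at most its oscillation. Lemma 2.1(i) now gives $\kappa(G)\le364b\theta$, and the bound on $\theta$ in Lemma 4.1 completes the proof. ∎

**Corollary 4.1.** *Let (A) hold with $b=1$, so that $G$ is the minimal nonnegative solution of $G=\sum_{k\ge-1}A_kG^{k+1}$.*

*(i) Every eigenvalue $\lambda\ne1$ of $G$ satisfies $|1-\lambda|\ge\big[1500(\kappa(\Gamma)+\kappa(\Gamma^*))\big]^{-1}$.*

*(ii) If $\Gamma$ is reversible, then*
$$\kappa(\Gamma)\le\sup\kappa(G)\le3000\,\kappa(\Gamma),$$
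*where the supremum is over all such sequences $(A_k)$ with sum $\Gamma$.*

*Proof.* Combine Theorem 4.1 with Lemma 2.1(i). For the lower bound in (ii), take $A_{-1}=\Gamma$, which gives $G=\Gamma$. ∎

**Remark 4.1.** The eigenvalues of $G$ are the zeros of $\det(sI-\sum_kA_ks^{k+1})$ in the closed unit disc; see [8]. Part (i) therefore separates these zeros from the zero at $s=1$ by a distance that depends only on $\Gamma$.

## 5 Queues with negative customers and other extremal chains

In the constructions below the jump is a function of the phase transition, $\zeta_{n+1}=w(J_n,J_{n+1})$. Either the jump $-\infty$ occurs, or all jumps are finite and their stationary mean is at most zero.

To obtain irreducible chains we use an *$\varepsilon$-perturbation*. Independently at each step, with probability $\varepsilon\in(0,1)$, replace the jump by $-1$, $0$ or $1$, chosen with probabilities $\frac12,\frac14,\frac14$. This leaves $\Gamma$ unchanged and makes the chain irreducible. The perturbed chain is positive recurrent, because either it has negative drift or it is emptied by a jump $-\infty$ within a time of finite mean.

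Suppose that the original chain, started on level zero, returns there almost surely. The two chains then agree up to that return with probability tending to one as $\varepsilon\to0$. Hence the perturbed matrix $P^{(0)}$ converges to the original one.

**Theorem 5.1.** *Let $\Gamma$ be an irreducible stochastic matrix of size $m\ge2$. Over all irreducible, positive recurrent, block-monotone chains with phase matrix $\Gamma$,*
$$\sup\kappa(P^{(0)})=\max_{x,z}H(x,z),\qquad \sup\mathcal K(P^{(0)})=\mathcal K(\Gamma)+\max_z\sum_x\gamma(x)H(x,z).$$
*Both suprema are unchanged if the chains are further restricted to any one of the following classes:*

*(a) chains (1.4) with jumps in $\{-\infty\}\cup\{-1,0,1,\dots\}$, that is, single-server queues with negative customers who empty the system;*

*(b) chains (1.4) whose jumps take finitely many integer values;*

*(c) QBD processes of the form $W_{n+1}=(W_n+\zeta_{n+1})^+$, with jumps in $\{-1,0,1\}$.*

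*Proof.* The upper bounds follow from Theorem 3.1 and (2.4). Fix a phase $z$. By (2.4), continuity and $\varepsilon$-perturbation, it suffices to obtain $\Gamma_z$ as a limit of unperturbed matrices $P^{(0)}$ in each class.

For (a), fix $N\ge1$ and put
$$w(x,y)=\begin{cases}-\infty,&y=z,\\ N,&x=z,\ y\ne z,\\ -1,&x\ne z,\ y\ne z.\end{cases}$$
From $(0,x)$ with $x\ne z$, the next level is zero. So row $x$ of $P^{(0)}$ is row $x$ of $\Gamma$. From $(0,z)$, if the phase returns to $z$ within $N$ steps, the level first returns to zero at that same moment. Hence $P^{(0)}(z,z)\to1$ as $N\to\infty$, and $P^{(0)}\to\Gamma_z$.

For (b), replace $-\infty$ by $-2N$. The sum of the jumps between successive visits to $z$ is negative, so the drift is negative. The same argument applies.

For (c), put $w(x,y)=\mathbb I(x=z)-\mathbb I(y=z)$, which has stationary mean zero. From $(0,x)$ with $x\ne z$, the next level is zero. From $(0,z)$, the level equals one until the phase returns to $z$, when it is zero. Thus $P^{(0)}=\Gamma_z$. ∎

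The chains in (a) have the block pattern used in [11, Section 5] for queues with negative customers.

**Example 5.1.** Consider $r$ on–off sources. At each step one source is chosen uniformly, and its state is resampled by a fair coin. The phase matrix $\Gamma$ is reversible, with $m=2^r$.

Couple two copies by using the same choices and the same coins. They agree once every source has been chosen, so the coupon collector bound gives $\kappa(\Gamma)\le r(1+\log r)$. The mean return time to a phase is $2^r$, so $\max_{x,z}H(x,z)\ge2^r-1$.

Let the number of arrivals depend on the phase transition in an arbitrary way. Without negative customers, every single-server queue (1.4) with negative drift satisfies
$$\kappa(P^{(0)})\le3000\,r(1+\log r).$$
With negative customers driven by the same phase process, the supremum of $\kappa(P^{(0)})$ is at least $2^r-1$. Class (c) shows that the boundary rule also matters: Theorem 4.1 fails for the matrix $P^{(0)}$ of those chains, even though $b=1$.

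The last example shows that both the factor $b$ and the term $\kappa(\Gamma^*)$ are needed in Theorem 4.1.

**Example 5.2.** Fix positive integers $N,b,c$ and $0<q<1$. On the phases $\{0,\dots,N\}$, let $\Gamma(x,y)$ be proportional to $q^y$ for $x-c\le y\le x+b$, and zero otherwise. Put $w(x,y)=x-y$, except that $w(N,N)=-1$. All jumps are at least $-b$, and $d=-\gamma(N)\Gamma(N,N)<0$. Thus (A) holds.

Starting from $x<N$, we have $S_n-S_0=x-J_n$ until the phase first exceeds $x$, and that moment is the first ladder epoch. Whatever the preceding phase, the new phase is $x+1$ with conditional probability at least $1-q$. Starting from $N$, the first ladder epoch is the first transition from $N$ to $N$.

As $q\to0$, therefore, $G$ converges to the matrix of the map $x\mapsto\min\{x+1,N\}$. At the same time, $\Gamma$ converges to the matrix of the map $x\mapsto(x-c)^+$. By Lemma 2.1(ii) and continuity,
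$$\kappa(G)\to N,\qquad\kappa(\Gamma)\to\lceil N/c\rceil .$$

If $c=b$, then $\Gamma$ is reversible, being the random walk with edge weights $q^{x+y}\mathbb I(|x-y|\le b)$. For $N=bn$ we get $\kappa(\Gamma)=\kappa(\Gamma^*)\to n$ and $\kappa(G)\to bn$. Theorem 4.1 is thus sharp up to its numerical constant, for all positive integers $b$ and $n$.

If $b=1$ and $c=N$, then $\kappa(\Gamma)\to1$ while $\kappa(G)\to N$. So no bound in terms of $\kappa(\Gamma)$ alone exists, even for chains of $M/G/1$-type. By $\varepsilon$-perturbation, both conclusions also hold among irreducible chains.

## 6 Continuous-time Markov chains

Let $\mathcal Q$ be a generator on $E$ with bounded rates. We call it block-monotone if $I+\mathcal Q/a$ is a block-monotone stochastic matrix for some $a>0$. Its phase generator is $\Lambda=\sum_j\mathcal Q_{ij}$. Let $\mathcal Q^{(0)}$ be the generator censored on level zero. Define $\kappa(\mathcal Q^{(0)})$ by (1.2), using the group inverse $(-\mathcal Q^{(0)})^{\#}$.

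**Corollary 6.1.** *Let $\Lambda$ be an irreducible generator of size $m\ge2$. Over all irreducible, positive recurrent, block-monotone generators with bounded rates and phase generator $\Lambda$, the supremum of $\kappa(\mathcal Q^{(0)})$ is the largest mean hitting time of $\Lambda$.*

*Proof.* Put $P=I+\mathcal Q/a$ and $\Gamma=I+\Lambda/a$. Then $-\mathcal Q^{(0)}=a(I-P^{(0)})$, and the mean hitting times of $\Lambda$ are $H(x,z)/a$. The upper bound follows from Theorem 3.1. For the lower bound, fix $a$ so that $\Gamma$ is stochastic, and take $\mathcal Q=a(P-I)$ with $P$ from Theorem 5.1. ∎

## 7 Concluding remarks

For block-monotone chains, the group inverse in the matrix-analytic solution of Poisson's equation is controlled by the phase process alone, and the worst case is exactly its largest mean hitting time. For chains (1.4) with negative drift and bounded downward jumps, it is controlled by the jump bound and the condition numbers of the phase process and its reversal. Both bounds are available before any $R$- or $G$-measure has been computed. They concern the group inverse only. The other factors of $\widetilde X$ contain mean passage times, which do depend on the load.

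We have not tried to optimize the constant in Theorem 4.1. By Example 5.2, the best constant lies between $1/2$ and $1500$. It also remains to find the order of the supremum of $\kappa(G)$ for each fixed nonreversible $\Gamma$ when $b=1$.
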